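\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\R}{\mathbb R}
\newcommand{\Sym}{\mathbb S}
\newcommand{\W}{\mathcal W}
\newcommand{\D}{\mathsf D}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\pr}{pr}
\allowdisplaybreaks

\title{Wishart approximations to the Diaconis--Ylvisaker posterior for binary log-linear models with weak two-way interactions}
\author{Claude}
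\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the log-linear model with all two-way interactions among $p$ binary variables, the conjugate posterior has dimension $p(p+1)/2$ and its density involves a sum over $2^p$ cells. We show that for weakly correlated data this posterior is close in total variation to the law of the negated off-diagonal entries of an explicit Wishart matrix. The bounds hold for a fixed table with posterior sample size $n$. If the margins are bounded away from zero and one, the error for the interaction parameters is $O\{p/\sqrt n+(n\sum_{i\ne j}R_{ij}^4)^{1/2}\}$, where $R$ is the correlation matrix. If the second-moment matrix $S$ of a constant and the $\pm1$-coded variables is within a small absolute distance of the identity in operator norm, the error for all parameters is $O\{p/n+(n\sum_{i\ne j}S_{ij}^6)^{1/2}\}$. For sufficiently balanced and weakly dependent variables, the approximation is therefore accurate once $n\gg p$, even with far fewer observations than parameters. When either bound vanishes, a Gaussian approximation succeeds if $n\gg p^3$, while every Gaussian is asymptotically singular to the posterior if $n\ll p^3$. The proofs rest on a dimension-free error bound for mean-field inversion of Ising models, valid for every interaction matrix of small operator norm when the margins are bounded away from zero and one.
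\end{abstract}

\noindent\emph{Keywords:} Bernstein--von Mises theorem; conjugate prior; Ising model; mean-field approximation; sparse contingency table; Wishart distribution.

\section{Introduction}

The priors of \citet{DY} make Bayesian updating of a log-linear model a matter of adding counts \citep{MLD}. Extracting credible regions from the result is harder. For the saturated model, \citet{JB} found the Gaussian distribution closest to the posterior in Kullback--Leibler divergence, and bounded its error by a sum of reciprocal posterior cell counts. Their goal was inference for sparse tables at almost no computational cost. Their guarantee, however, requires more observations than cells, and their formulas rely on the Dirichlet structure of the saturated model.

With many binary variables, a natural replacement is the model with all two-way interactions, also known as the Ising model. It has $d=p(p+1)/2$ parameters in place of $2^p-1$. The price is that the likelihood contains a sum over all cells, so posterior simulation ordinarily uses auxiliary draws from the model at every step \citep{MGM}. General results on posterior normality in growing dimension go back to \citet{Ghosal}. Recent total variation bounds for Laplace and variational approximations require $n\gg d^2$ up to model-dependent factors, where $n$ is the sample size \citep{KGB,Kat,KR}. Here that condition reads $n\gg p^4$. This leaves two questions. How many observations does a Gaussian approximation actually need? Is there an equally convenient description of the posterior with fewer?

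We answer both questions for weakly dependent data. The approximation is obtained by treating the coded binary variables as multivariate normal, drawing a precision matrix from the resulting conjugate Wishart posterior, discarding its diagonal, and changing the sign. We bound the total variation error by explicit functions of the one-way and two-way margins. For margins bounded away from zero and one and sufficiently small correlations, the error for the interactions vanishes when $n\gg p^2$. For margins sufficiently near one half and sufficiently weak dependence, the error for the whole parameter vanishes when $n\gg p$, that is, $n\gg\sqrt d$. The order $p$ cannot be lowered under a flat prior, since the posterior is then improper for $n\le p$. In both settings the threshold for Gaussian approximation is $p^3$. Thus there is a wide range of sample sizes in which the posterior has a simple explicit form and no choice of Gaussian mean and covariance captures it.

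Estimating interactions by negating the inverse correlation matrix is the mean-field method of \citet{KRo}. Related Gaussian surrogates are used by \citet{BEA} and, with an inverse Wishart prior, by \citet{Bal}. In statistical physics the method is explained by the adaptive Thouless--Anderson--Palmer equations of \citet{OW} and the formal small-correlation expansion of \citet{SM}. Rigorous results of this type are available for independent Gaussian interactions \citep{ABSY,EG} and, for the magnetization, for orthogonally invariant interactions \citep{FLS}. A draw from the posterior given an arbitrary table is of neither kind. Our main tool is a deterministic bound, of the order suggested by the formal expansion, that holds throughout an operator-norm ball of dimension-free radius. To our knowledge, neither this bound nor a total variation justification of the Wishart surrogate has appeared before.

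\section{Background}

We describe the model, its conjugate posterior, and the approximating law. Throughout, $p\ge2$. We write $\|A\|$ for the operator norm and $|A|_r$ for the entrywise $\ell_r$ norm of a vector or matrix. The matrix $A^\circ$ is $A$ with its diagonal set to zero, and $\diag(A)=A-A^\circ$. For a vector $v$, $\diag(v)$ is the corresponding diagonal matrix. The space of symmetric $q\times q$ matrices with zero diagonal is $\Sym_q$, with coordinates $(J_{ij})_{i<j}$. Finally, $\TV(P,Q)=\sup_A|P(A)-Q(A)|$.

\subsection{Log-linear models with two-way interactions}

In the corner parametrization, the cell $w\in\{0,1\}^p$ has probability
\begin{equation}\label{eq:corner}
\pr_\theta(w)\propto\exp\Big(\sum_i\theta_iw_i+\sum_{i<j}\theta_{ij}w_iw_j\Big).
\end{equation}
Put $x_0=1$ and $x_i=2w_i-1$, and let $x=(x_0,\dots,x_p)^\T$. Then \eqref{eq:corner} is proportional to $\exp(x^\T Jx/2)$, where $J\in\Sym_{p+1}$ is determined by
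\[
\theta_{ij}=4J_{ij},\qquad \theta_i=2J_{0i}-2\sum_{j=1}^pJ_{ij}.
\]
We call this the \emph{sign} parametrization.

More generally, fix $b\ge1$ and numbers $t_i^-<0<t_i^+$ with $t_i^-t_i^+=-1$ and $|t_i^\pm|\le b$. These are the two values of a standardized binary variable. For $h\in\R^q$ and $J\in\Sym_q$, define
\begin{equation}\label{eq:ising}
P_{h,J}(x)=\exp\{h^\T x+x^\T Jx/2-\Lambda(h,J)\},\qquad x\in\prod_{i=1}^q\{t_i^-,t_i^+\}.
\end{equation}
The function $\Lambda(\cdot,J)$ is strictly convex and grows at least linearly, so there is a unique $h_J$ at which $Ex=0$. Under $P_{h_J,J}$ every coordinate has variance one; we denote the correlation matrix by $C_J$. In the \emph{symmetric case}, $t_i^\pm=\pm1$ for all $i$, and $h_J=0$.

\subsection{Conjugate priors}

Let $y$ be the table of counts from $N$ observations. A Diaconis--Ylvisaker prior is specified by a table $\alpha$ of nonnegative prior counts, with $\alpha=0$ giving the flat prior. With $\beta=\alpha+y$, the posterior density of $\theta$ is proportional to $\prod_w\pr_\theta(w)^{\beta_w}$. The posterior sample size is $n=\sum_w\beta_w$, which we take to be an integer.

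Under the distribution $\beta/n$ on the cells, let $\bar w_i$ and $\sigma_i$ be the mean and standard deviation of $w_i$. Under the same distribution, let $R$ be the $p\times p$ correlation matrix of $w$, and $S$ the $(p+1)\times(p+1)$ second-moment matrix of the sign-coded vector $x$. Both matrices have unit diagonal, and $S_{0i}=2\bar w_i-1$. For uniform prior counts they can be computed in $O(Np^2)$ operations.

We write $\Pi$ for the posterior of $J\in\Sym_{p+1}$ in the sign parametrization. We write $\Pi^{\rm int}$ for the marginal posterior of the standardized interactions $(\sigma_i\sigma_j\theta_{ij})\in\Sym_p$.

\subsection{The Wishart approximation}

Given a positive definite $q\times q$ matrix $S$ with unit diagonal, let $\Omega$ have density proportional to
\begin{equation}\label{eq:wishart}
(\det\Omega)^{n/2}\exp\{-n\tr(S\Omega)/2\},\qquad \Omega\succ0.
\end{equation}
This is the Wishart distribution with $\nu=n+q+1$ degrees of freedom and scale matrix $(nS)^{-1}$. It is also the Diaconis--Ylvisaker posterior for a Gaussian precision matrix. We denote the law of $-\Omega^\circ$ by $\W(n,S)$.

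An exact draw from $\W(n,S)$ costs $O(q^3)$ operations. If $S^{ij}$ are the entries of $S^{-1}$, the first two moments of $J\sim\W(n,S)$ are
\[
E(J_{ij})=-\frac{\nu}{n}S^{ij},\qquad
\cov(J_{ij},J_{kl})=\frac{\nu}{n^2}(S^{ik}S^{jl}+S^{il}S^{jk})\qquad(i\ne j,\ k\ne l).
\]
For $A\in\Sym_q$, the contrast $\sum_{i<j}A_{ij}J_{ij}$ is distributed as $-(2n)^{-1}\sum_l\lambda_lX_l$, where the $\lambda_l$ are the eigenvalues of $AS^{-1}$ and the $X_l$ are independent $\chi^2_\nu$ variables.

\section{Main results}

The first two theorems concern a fixed table and assume nothing about how it was generated. Proofs of all results are in the Appendix.

\begin{theorem}\label{thm:bal}
There are absolute constants $c,K>0$ with the following property. Let
\[
\varepsilon_3=\frac{p+1}{n}+\Big(n\sum_{i\ne j}S_{ij}^6\Big)^{1/2}.
\]
If $\|S-I\|\le c$ and $\varepsilon_3\le c$, then the posterior is proper and
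\[
\TV\{\Pi,\W(n,S)\}\le K\varepsilon_3.
\]
\end{theorem}

The sum includes the entries $S_{0i}$, so the bound is small only if the margins are near one half. Other margins are covered at the cost of a larger sample.

\begin{theorem}\label{thm:gen}
Let $0<\rho\le1/2$. There are constants $c,K>0$, depending only on $\rho$, with the following property. Suppose that $\rho\le\bar w_i\le1-\rho$ for all $i$, and let
\[
\varepsilon_2=\frac{p}{\sqrt n}+\Big(n\sum_{i\ne j}R_{ij}^4\Big)^{1/2}.
\]
If $\varepsilon_2\le c$, then the posterior is proper, $R$ is nonsingular, and
\[
\TV\{\Pi^{\rm int},\W(n,R)\}\le K\varepsilon_2.
\]
\end{theorem}

Since the bounds are in total variation, they control the error in the posterior content of every credible region at once. This includes joint regions for all the interactions. For random tables they have the following consequence.

\begin{corollary}\label{cor:random}
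Let the $N$ observations be independent and identically distributed, and let the prior counts be uniform with total at most $\sqrt N$. Count the total variation distance as one if either distribution is undefined.

(a) There are absolute constants $c,K>0$ such that, if the data follow \eqref{eq:corner} with sign parameter $J_0$ satisfying $\|J_0\|\le c$, and $S_0=E(xx^\T)$, then
\[
E\TV\{\Pi,\W(n,S)\}\le K\big(p/N+\sqrt N\,|S_0-I|_6^3\big).
\]

(b) If the data follow any distribution with margins in $[\rho,1-\rho]$ and correlation matrix $R_0$, then, with $K$ depending only on $\rho$,
\[
E\TV\{\Pi^{\rm int},\W(n,R)\}\le K\big(p/\sqrt N+\sqrt N\,|R_0-I|_4^2\big).
\]
\end{corollary}

For independent fair binary variables, the expected error is $O(p/N)$. The results also allow associations well above the noise level. In part (a), suppose that $O(p)$ off-diagonal entries of $S_0$ are $o\{(Np)^{-1/6}\}$ and the rest are $O(N^{-1/2})$. The error then vanishes as $N/p\to\infty$, although the larger entries may lie a diverging number of standard errors from zero.

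Under the flat prior, no approximation result for $\Pi$ is possible when $N\le p$. Indeed, some $a\ne0$ then satisfies $a^\T x=0$ for every observation. The sufficient statistic therefore lies on the boundary of its convex support, and the posterior is improper.

We next compare with the best possible Gaussian approximation.

\begin{theorem}\label{thm:gauss}
Consider a sequence of tables with $p\to\infty$ that satisfy the hypotheses of Theorem~\ref{thm:bal} with $\varepsilon_3\to0$. Then
\[
\inf_{G}\TV(\Pi,G)\longrightarrow
\begin{cases}0,&\text{if }n/p^3\to\infty,\\ 1,&\text{if }n/p^3\to0,\end{cases}
\]
where the infimum is over all Gaussian distributions. The same holds for $\Pi^{\rm int}$ under the hypotheses of Theorem~\ref{thm:gen}, with $\rho$ fixed and $\varepsilon_2\to0$.
\end{theorem}

The negative part applies to Laplace approximation, to Gaussian variational inference, and to the moment-matched Gaussian that is optimal in the sense of \citet{JB}. The threshold is inherited from the transition between Wishart and Gaussian matrices \citep{JL,BDER}.

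All of these results depend on the following property of the model itself.

\begin{theorem}\label{thm:inv}
There are constants $\delta,K>0$, depending only on $b$, such that for every $q$ and every $J\in\Sym_q$ with $\|J\|\le\delta$,
\[
\big|J+(C_J^{-1})^\circ\big|_2\le K\,|C_J-I|_4^2.
\]
In the symmetric case, the right side can be replaced by $K\,|C_J-I|_6^3$.
\end{theorem}

The theorem requires no randomness or sparsity of $J$. It allows the row sums $\sum_j|J_{ij}|$ to be of order $\sqrt q$. Large row sums are unavoidable here: for a typical posterior draw they are at least of order $p/\sqrt n$, which diverges when $n\ll p^2$.

\begin{example}\label{ex:two}
Take $q=2$ with correlation $s$, so that $-(C_J^{-1})_{12}=s/(1-s^2)$. The joint distribution is the product of its margins multiplied by $1+sx_1x_2$. Also $x_i^2=1+\gamma_ix_i$, where $\gamma_i=t_i^++t_i^-$. Expanding the logarithm gives $J_{12}=s-\gamma_1\gamma_2s^2/2+O(s^3)$. In the symmetric case $J_{12}=\operatorname{artanh}s$, and the inversion error is $2s^3/3+O(s^5)$. Both orders in Theorem~\ref{thm:inv} are therefore attained.
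\end{example}

The proof of Theorem~\ref{thm:inv} starts from the fact that conditioning on one variable applies a small external field to the others. The inversion formula would be exact if their means responded linearly to that field. To bound the nonlinearity, we pass to a log-concave auxiliary field, as in \citet{BB}, and differentiate its Langevin diffusion with respect to the external field. This is a dynamic form of the representation of \citet{HS}.

The difficulty is that the linearized diffusion contracts in $\ell_2$, whereas the theorem needs control in $\ell_4$ and $\ell_6$. We obtain this control by differentiating once more, with respect to the driving noise. The result is an operator, and the diffusion contracts it in every Schatten norm. A Gaussian Poincar\'e inequality then bounds the $\ell_r$ norm of the random response by that of its mean.

To pass to the posterior, we show that the scores of the exact and Wishart laws are determined by approximate solutions of the same stable matrix equation. A logarithmic Sobolev inequality converts closeness of the scores into closeness of the distributions. That last device was used for Laplace approximations by \citet{Deh} and \citet{KGB}.

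\section{Discussion}

For weakly dependent binary data, the conjugate posterior for two-way interactions becomes tractable at much smaller sample sizes than those at which it becomes Gaussian. The obstruction to normality in Theorem~\ref{thm:gauss} is a small joint skewness for each triple of variables, accumulated over all triples. The Wishart distribution carries the same skewness.

The restriction to weak dependence is necessary for this approximation. By Example~\ref{ex:two}, its centre is in general biased when a nonzero correlation is held fixed and $n\to\infty$. The pairwise corrections of \citet{SM} may enlarge the range of validity, but we have not analysed them. We also have not proved that the terms $p/n$ and $p/\sqrt n$ are sharp, evaluated the constants, or studied the approximation numerically.

Theorem~\ref{thm:inv} applies to any pattern of zeros in $J$. It is therefore natural to ask whether the posterior for a general interaction graph is close to its Gaussian graphical counterpart, and whether the two models give similar posterior probabilities to graphs. These questions require additional estimates for graph-constrained Wishart distributions.

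\appendix

\section{Preliminaries}

Constants $K$ may change from line to line. They never depend on the dimension, the sample size or the table.

\subsection{Standard inequalities}

We use the following published results.

\begin{enumerate}
\item[(F1)] Marginals of log-concave functions are log-concave. A measure $m$ with a log-concave density satisfies $m\{(1-s)A+sB\}\ge m(A)^{1-s}m(B)^s$ for $0<s<1$. This is the Pr\'ekopa--Leindler theorem; see \citet{BL}.

\item[(F2)] Let $P$ have density proportional to $e^{-V}$ on a convex set, with $\nabla^2V\succ0$. Then $\var f\le E\{\nabla f^\T(\nabla^2V)^{-1}\nabla f\}$ \citep{BL}. If $\nabla^2V\succeq aI$ with $a>0$, then $\KL(Q\,\|\,P)\le(2a)^{-1}E_Q|\nabla\log(dQ/dP)|_2^2$ \citep{BoL}.

\item[(F3)] A smooth Lipschitz function $f$ of a standard Gaussian vector satisfies $\|f-Ef\|_{L^r}\le(\pi/2)\|Z\|_{L^r}\big\||\nabla f|_2\big\|_{L^r}$, where $Z\sim N(0,1)$ \citep{Pis}. For $2\le r\le6$ the constant is less than $3$. By finite-dimensional approximation, the same holds for smooth Lipschitz functionals of Brownian motion, with the Cameron--Martin gradient.

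\item[(F4)] Let $G$ be a $q\times\nu$ standard Gaussian matrix with $\nu\ge q$. With probability at least $1-2e^{-t^2/2}$, all its singular values lie within $\sqrt q+t$ of $\sqrt\nu$ \citep{DS}.

\item[(F5)] If $f$ is a polynomial of degree at most three in a Gaussian vector and $\|f\|_{L^2}>0$, then $\pr(|f|\le\eta\|f\|_{L^2})\le K\eta^{1/3}$ with $K$ absolute \citep{CW}.
\end{enumerate}

\subsection{An auxiliary field}

Let $x\sim P_{h,J}$. Take $\lambda>0$ with $2\|J\|\le\lambda\le\lambda_0$, where $\lambda_0$ will depend only on $b$, and set $B=J+\lambda I$. Given $x$, draw $\phi\sim N(Bx,B)$. The joint density is proportional to
\begin{equation}\label{eq:joint}
\exp\{-\phi^\T B^{-1}\phi/2+(h+\phi)^\T x-\lambda|x|_2^2/2\}.
\end{equation}
Define $L_i(z)=\log\sum_{t\in\{t_i^-,t_i^+\}}\exp\{(h_i+z)t-\lambda t^2/2\}$. Given $\phi$, the $x_i$ are independent, with means $\mu_i=L_i'(\phi_i)$ and variances $v_i=L_i''(\phi_i)\le b^2$. The negative log density of $\phi$ is, up to a constant,
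\[
\phi^\T B^{-1}\phi/2-\sum_iL_i(\phi_i).
\]
If $\lambda_0\le1/(6b^2)$, its Hessian is at least $\{2/(3\lambda)-b^2\}I\succeq(2\lambda)^{-1}I$. Hence (F2) gives
\begin{equation}\label{eq:poincare}
\var f(\phi)\le2\lambda E|\nabla f|_2^2,\qquad \cov(\mu)\preceq2\lambda b^4I.
\end{equation}
Each derivative of $L_i$ is a cumulant of a variable bounded by $b$, so it is bounded uniformly in $h$. We fix $\lambda_0\le1/(6b^2)$ so small that $2b^3(2\lambda_0)^{1/2}\le1/4$ and that the third and fourth derivatives of $z\mapsto L_i\{(2\lambda_0)^{1/2}z\}$ are at most $1/6$ in absolute value.

\begin{lemma}\label{lem:moments}
Suppose $\|J\|\le\lambda_0/2$. For all $h,a\in\R^q$ and $A\in\Sym_q$, the following hold under $P_{h,J}$, with $K$ depending only on $b$:
\begin{enumerate}
\item[(a)] $\|\cov(x)\|\le2b^2$ and $\|\cov(x)^\circ\|\le4b^4\|J\|$;
\item[(b)] $E\exp\{a^\T(x-Ex)\}\le\exp(b^2|a|_2^2)$;
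\item[(c)] $\var(x^\T Ax)\le KE|Ax|_2^2$;
\item[(d)] $\var(x^\T Ax/2+a^\T x)\ge\sum_{i<j}A_{ij}^2\,(3/4-b|Ex_i|-b|Ex_j|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\cov(x)=\diag(Ev)+\cov(\mu)$, and $\|M^\circ\|\le\|M\|$ for $M\succeq0$. Part (a) follows from \eqref{eq:poincare} on letting $\lambda$ decrease to $2\|J\|$. Since (a) holds for every $h$, it bounds the Hessian of the cumulant generating function, which gives (b).

Let $f=x^\T Ax/2$. By conditional independence and the Efron--Stein inequality, $E\var(f\mid\phi)\le b^2E|Ax|_2^2$. Also $E(f\mid\phi)=\mu^\T A\mu/2$. By \eqref{eq:poincare} and Jensen's inequality, its variance is at most $2\lambda b^4E|A\mu|_2^2\le2\lambda b^4E|Ax|_2^2$. This proves (c).

Expanding in the conditionally orthogonal products of the $x_i-\mu_i$ gives
\[
\var(f+a^\T x\mid\phi)\ge\sum_{i<j}A_{ij}^2v_iv_j.
\]
Now $v_i=(t_i^+-\mu_i)(\mu_i-t_i^-)=1+\mu_i(t_i^++t_i^--\mu_i)\ge1-b|\mu_i|$. As $v_i\ge0$, it follows that $v_iv_j\ge1-b|\mu_i|-b|\mu_j|$. Finally, $E|\mu_i|\le|Ex_i|+b^2(2\lambda)^{1/2}$ by \eqref{eq:poincare}. This proves (d).
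\end{proof}

\subsection{Nonlinear response}

The next lemma is the central estimate.

\begin{lemma}\label{lem:response}
Let $V(y)=y^\T My/2+\sum_iU_i(y_i)$ on $\R^q$, where each $U_i$ has bounded derivatives of every positive order. Suppose $\nabla^2V\succeq I$, $|U_i^{(3)}|\le1/6$ and $|U_i^{(4)}|\le1/6$. Fix $a\in\R^q$. Let $u(t)$ be the derivative in $t$ of the mean of the density proportional to $\exp\{-V(y)+ta^\T y\}$. Then, at every $t$,
\[
|u'|_2\le|u|_4^2,\qquad |u''|_2\le2|u|_6\,|u'|_3+7|u|_6^3.
\]
\end{lemma}

\begin{proof}
Let $W$ be a standard Brownian motion, and solve
\[
dY_s=\{ta-\nabla V(Y_s)\}\,ds+\sqrt2\,dW_s,\qquad Y_0=0.
\]
The noise is additive, so $Y_s$ is a smooth function of $t$ and of the path $W$. Primes denote derivatives in $t$, and products of vectors are coordinatewise. Put $H=\nabla^2V(Y)$, $\xi_i=U_i^{(3)}(Y_i)$ and $\zeta_i=U_i^{(4)}(Y_i)$. With zero initial values,
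\begin{align}
(\partial_s+H)Y'&=a,\notag\\
(\partial_s+H)Y''&=-\xi (Y')^2,\label{eq:Y2}\\
(\partial_s+H)Y'''&=-3\xi Y'Y''-\zeta(Y')^3.\label{eq:Y3}
\end{align}
For a random vector $Z$, let $\D Z:L^2(\R_+;\R^q)\to\R^q$ be the operator taking $e$ to the derivative of $Z$ in the path direction $\int_0^\cdot e$. Then $(\partial_s+H)(\D Y)e=\sqrt2\,e$, and
\begin{align}
(\partial_s+H)\D Y'&=-\diag(\xi Y')\,\D Y,\label{eq:D1}\\
(\partial_s+H)\D Y''&=-\diag\{\xi Y''+\zeta(Y')^2\}\,\D Y-2\diag(\xi Y')\,\D Y'.\label{eq:D2}
\end{align}
Since $H\succeq I$, the propagator of $\partial_s+H$ from time $s'$ to time $s$ has operator norm at most $e^{-(s-s')}$. In particular, $\|\D Y_s\|\le1$ by Cauchy--Schwarz. The same contraction shows that $\D Y'$, $\D Y''$ and the first four $t$-derivatives of $Y$ are bounded by deterministic constants, uniformly in $s$ and $t$.

Coupling with a stationary solution shows that $EY_s$ tends to the mean of the tilted density. The uniform bounds on four derivatives and the Arzel\`a--Ascoli theorem then give
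\[
EY_s'\to u,\qquad EY_s''\to u',\qquad EY_s'''\to u''\qquad(s\to\infty).
\]

For a vector process $Z$, set $[Z]_r=\limsup_{s\to\infty}(E|Z_s|_r^r)^{1/r}$. For an operator process, use the same notation with the Schatten norm $\{\tr(Z_sZ_s^*)^{r/2}\}^{1/r}$ in place of $|Z_s|_r$. We need two observations.

First, suppose $(\partial_s+H)Z=F$, with $Z_0=0$ and $F$ bounded. Variation of constants and Minkowski's inequality give
\begin{equation}\label{eq:contract}
[Z]_r\le[F]_r
\end{equation}
for operators and every $r\ge1$, and for vectors when $r=2$.

Second, if $r\ge2$, Jensen's inequality gives $\sum_i(TT^*)_{ii}^{r/2}\le\tr(TT^*)^{r/2}$ for any operator $T$ into $\R^q$. Applying (F3) to each coordinate therefore yields
\begin{equation}\label{eq:schatten}
[Z]_r\le\limsup_{s\to\infty}|EZ_s|_r+3[\D Z]_r\qquad(2\le r\le6).
\end{equation}

By \eqref{eq:D1} and \eqref{eq:contract}, $[\D Y']_r\le[Y']_r/6$. Substituting in \eqref{eq:schatten} and rearranging gives
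\begin{equation}\label{eq:first}
[Y']_r\le2|u|_r\qquad(2\le r\le6).
\end{equation}
Hence \eqref{eq:Y2} implies $|u'|_2\le[Y'']_2\le[Y']_4^2/6\le|u|_4^2$, which is the first claim.

Next, \eqref{eq:D2} and H\"older's inequality, both for Schatten norms and for expectations, give
\[
[\D Y'']_3\le\tfrac16[Y'']_3+\tfrac16[Y']_6^2+\tfrac13[Y']_6[\D Y']_6
\le\tfrac16[Y'']_3+\tfrac29[Y']_6^2.
\]
By \eqref{eq:schatten}, $[Y'']_3\le2|u'|_3+\tfrac43[Y']_6^2$. Finally, \eqref{eq:Y3} gives
\[
|u''|_2\le[Y''']_2\le\tfrac12[Y']_6[Y'']_3+\tfrac16[Y']_6^3
\le[Y']_6|u'|_3+\tfrac56[Y']_6^3.
\]
The second claim follows from \eqref{eq:first}.
\end{proof}

\section{Proof of Theorem \ref{thm:inv}}

For a symmetric matrix $M$ with unit diagonal, define
\begin{equation}\label{eq:resid}
\Delta_J(M)=\{I+\diag(JM)-J\}M-I.
\end{equation}
This matrix has zero diagonal. The equation $\Delta_J(M)=0$ is the covariance equation of \citet{OW} in standardized form.

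Write $C=C_J$ and $\Delta=\Delta_J(C)$. Let $k=2$ in general and $k=3$ in the symmetric case. We prove that, for $\|J\|\le\delta$ and $\delta$ sufficiently small,
\begin{equation}\label{eq:key}
|\Delta_J(C_J)|_2\le K|C_J-I|_{2k}^k.
\end{equation}
This implies the theorem. Indeed, $J+(C^{-1})^\circ=-(\Delta C^{-1})^\circ$, and $\|C-I\|\le4b^4\delta$ by Lemma~\ref{lem:moments}(a). In this section $\lambda=\lambda_0$ is fixed, and the constants $K$ do not depend on $\delta\le\lambda_0/2$.

Fix $i$. Let $a$ and $\ell$ be the $i$th columns of $J$ and $C$ with their $i$th entries deleted, so $|a|_2\le\delta$. The subscript $-i$ denotes deletion of the index $i$. For real $t$, let $g(t)$ be the mean of $x_{-i}$ in the model with interactions $J_{-i}$ and field $(h_J)_{-i}+ta$. Then
\[
g(x_i)=E(x_{-i}\mid x_i),\qquad g'(x_i)=\cov(x_{-i}\mid x_i)\,a.
\]
Every function of a two-valued variable is affine, so $g(x_i)=x_i\ell$. Consequently, $\ell$ is the average of $g'$ over the interval $\mathcal I=[t_i^-,t_i^+]$, and $Eg'(x_i)=(C_{-i}-\ell\ell^\T)a$. The off-diagonal part of row $i$ of $\Delta$ is thus
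\begin{equation}\label{eq:row}
(1+a^\T\ell)\ell-C_{-i}a=\frac1{|\mathcal I|}\int_{\mathcal I}g'(t)\,dt-Eg'(x_i).
\end{equation}

Introduce the auxiliary field $\phi$ for the model defining $g(t)$, with $B=J_{-i}+\lambda I$. By \eqref{eq:joint}, the law of $\psi=\phi+ta$ is the exponential tilt by $t(B^{-1}a)^\T\psi$ of its law at $t=0$. Its mean is $ta+Bg(t)$. By the choice of $\lambda_0$, Lemma~\ref{lem:response} applies to $\psi/(2\lambda)^{1/2}$. Therefore $z(t)=a+Bg'(t)$ satisfies
\begin{equation}\label{eq:z}
|z'|_2\le K|z|_4^2,\qquad |z''|_2\le K\big(|z|_6|z'|_3+|z|_6^3\big).
\end{equation}
Also $|z|_2\le K\delta$, by Lemma~\ref{lem:moments}(a).

In the symmetric case $g$ is odd, so $z'(0)=0$. Integrating the second inequality in \eqref{eq:z} gives
\[
\sup_{\mathcal I}|z'|_2\le K\delta\sup_{\mathcal I}|z'|_2+K\sup_{\mathcal I}|z|_6^3.
\]
For small $\delta$ we thus have $\sup_{\mathcal I}|z'|_2\le K\sup_{\mathcal I}|z|_{2k}^k$ in both cases.

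Let $\bar z=a+B\ell$ be the average of $z$ over $\mathcal I$, and let $\tau=\sup_{s,t\in\mathcal I}|z(s)-z(t)|_2$. Then $\tau\le K(|\bar z|_{2k}+\tau)^k$ and $\tau\le K\delta$. For small $\delta$, it follows that $\tau\le K|\bar z|_{2k}^k$. By \eqref{eq:row},
\[
\sum_j\Delta_{ij}^2\le\|B^{-1}\|^2\tau^2\le K\sum_{j\ne i}\bar z_j^{\,2k}.
\]
The entries of $\bar z$ can be expressed through $\Delta$ itself:
\[
\bar z_j=(JC)_{ji}+\lambda C_{ji}=\{1+\lambda+(JC)_{jj}\}C_{ji}-\Delta_{ji}.
\]
Summing over $i$ gives
\[
|\Delta|_2^2\le K|C-I|_{2k}^{2k}+K|\Delta|_{2k}^{2k}.
\]
By \eqref{eq:resid}, every entry of $\Delta$ is at most $K\delta$ in absolute value. The last term is therefore at most $K\delta^{2k-2}|\Delta|_2^2$, and can be absorbed on the left. This proves \eqref{eq:key}. \qed

\section{Proof of the posterior approximations}

\subsection{Comparison with the Wishart law}

We identify a gradient in the coordinates $(J_{ij})_{i<j}$ with an element of $\Sym_q$.

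\begin{proposition}\label{prop:compare}
Let $q\ge2$ and $k\in\{2,3\}$. Let $S$ be a symmetric $q\times q$ matrix with unit diagonal, and set
\[
\varepsilon=qn^{(1-k)/2}+\sqrt n\,|S-I|_{2k}^k.
\]
Let $f$ be a smooth positive log-concave function on $\Sym_q$. Suppose that whenever $\|J\|\le\delta_0$ there is a symmetric matrix $C=C(J)$ with unit diagonal such that
\begin{enumerate}
\item[(i)] $\|C-I\|\le K_0\|J\|$ and $|\Delta_J(C)|_2\le K_0|C-I|_{2k}^k$;
\item[(ii)] $|\nabla\log f(J)-n(S-C)|_2\le K_0\,qn^{1-k/2}$;
\item[(iii)] $-\nabla^2\log f(J)\succeq(n/2)I$.
\end{enumerate}
There are $c,K>0$, depending only on $\delta_0$ and $K_0$, such that the following holds. If $\|S-I\|\le c$ and $\varepsilon\le c$, then $f$ is integrable, and the distribution with density proportional to $f$ is within $K\varepsilon$ of $\W(n,S)$ in total variation.
\end{proposition}

\begin{proof}
We first fix a sufficiently small $\delta\le\min(\delta_0,1/10)$ in terms of $K_0$, and then a sufficiently small $c\le1/20$. The condition $\varepsilon\le c$ implies $q/n\le c$, so $n$ is large. Let $\Omega$ have density \eqref{eq:wishart}, and put
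\[
J=-\Omega^\circ,\qquad \omega_i=\Omega_{ii},\qquad \Sigma=\Omega^{-1},\qquad \kappa=\max(\|\Omega\|,\|\Sigma\|).
\]
Note that $\kappa\ge1$. Write $Q=\W(n,S)$.

\emph{Step 1: Wishart estimates.}
We can write $\Omega=n^{-1}S^{-1/2}GG^\T S^{-1/2}$, with $G$ a $q\times\nu$ standard Gaussian matrix. By (F4), for some $c_1>0$,
\begin{equation}\label{eq:tail}
\pr(\|\Omega-I\|>\delta/20)\le2e^{-c_1n}.
\end{equation}
The same result bounds the moments of $\|\Omega\|$. Outside the event in \eqref{eq:tail}, $\|\Sigma\|\le2$. On that event, use $\|\Sigma\|\le\tr\Sigma$, the fact that $\Sigma_{ii}\sim n/\chi^2_{n+2}$, and Cauchy--Schwarz. This proves the first of the bounds
\begin{equation}\label{eq:wmom}
E\kappa^{36}\le K,\qquad E|\Sigma_{ij}-S_{ij}|^6\le Kn^{-3}.
\end{equation}
For the second, let $\Sigma_*$ and $S_*$ be corresponding $2\times2$ principal submatrices. The matrix $\Sigma_*^{-1}$ is Wishart with $n+3$ degrees of freedom and scale $(nS_*)^{-1}$, so $E\|\Sigma_*^{-1}-S_*^{-1}\|^{12}\le Kn^{-6}$. Now use $\Sigma_*-S_*=\Sigma_*(S_*^{-1}-\Sigma_*^{-1})S_*$.

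\emph{Step 2: the Wishart score.}
The density \eqref{eq:wishart}, extended by zero, is continuously differentiable. Its logarithmic derivatives in $J_{ij}$ and $\omega_i$ are $n(S_{ij}-\Sigma_{ij})$ and $n(\Sigma_{ii}-1)/2$. Let $M=E(\Sigma\mid J)$, and let $f_Q$ be the density of $Q$. Integrating over $\omega$ gives
\begin{equation}\label{eq:score}
M_{ii}=1,\qquad \nabla\log f_Q(J)=n(S-M).
\end{equation}
From $\Omega\Sigma=I$ and $\Omega_{ii}\Sigma_{ii}\ge1$ we obtain
\begin{align}
1+(JM)_{ii}&=E(\omega_i\Sigma_{ii}\mid J)\ge1,\label{eq:pos}\\
\Delta_J(M)_{ij}&=\cov(\omega_i,\Sigma_{ii}\mid J)M_{ij}-\cov(\omega_i,\Sigma_{ij}\mid J)\qquad(i\ne j).\label{eq:wres}
\end{align}

Given $J$, the negative log density of $\omega$ has Hessian $(n/2)(\Sigma_{ij}^2)_{ij}$. The matrix $(\Sigma_{ij}^2)_{ij}$ is a principal submatrix of $\Sigma\otimes\Sigma$, so it is at least $\kappa^{-2}I$. By (F2),
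\[
\var(F\mid J)\le\frac2nE(\kappa^2|\nabla_\omega F|_2^2\mid J).
\]
We have $\partial\Sigma_{ij}/\partial\omega_l=-\Sigma_{il}\Sigma_{lj}$. Hence the conditional variances of $\omega_i$ and $\Sigma_{ii}$ are both at most $(2/n)E(\kappa^6\mid J)$. If $v$ is a unit vector with $v_i=0$, separating the term $l=i$ gives
\[
|\nabla_\omega(\Sigma v)_i|_2^2=\sum_l\Sigma_{il}^2(\Sigma v)_l^2\le2\kappa^2\sum_{l\ne i}\Sigma_{il}^2.
\]
Apply Cauchy--Schwarz to the inner product of row $i$ of \eqref{eq:wres} with $v$, maximize over $v$, and sum the squares over $i$. This yields
\[
|\Delta_J(M)|_2^2\le Kn^{-2}\{E(\kappa^6\mid J)\}^2\,E(\kappa^4|\Sigma^\circ|_2^2\mid J).
\]
By \eqref{eq:wmom} and the inequalities of H\"older and Minkowski,
\begin{equation}\label{eq:resM}
E|\Delta_J(M)|_2^2\le Kn^{-2}(E|\Sigma^\circ|_2^6)^{1/3}
\le Kn^{-2}\big(|S-I|_2^2+q^2/n\big)\le K\varepsilon^2/n.
\end{equation}
The last step uses $nS_{ij}^2\le1+(nS_{ij}^2)^k$ and $k\le3$. Jensen's inequality and \eqref{eq:wmom} also give
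\begin{equation}\label{eq:normM}
E|M-I|_{2k}^{2k}\le K\big(|S-I|_{2k}^{2k}+q^2n^{-k}\big)\le K\varepsilon^2/n.
\end{equation}

\emph{Step 3: stability.}
Let $\mathcal K=\{J:\|J\|\le\delta\}$. For $J\in\mathcal K$,
\[
\Delta_J(M)-\Delta_J(C)=\{I+\diag(JM)-J\}(M-C)+\diag\{J(M-C)\}\,C.
\]
By \eqref{eq:pos}, the first matrix in braces is at least $(1-\delta)I$. The last term has Frobenius norm at most $\delta\|C\|\,|M-C|_2$. For small $\delta$, assumption (i) therefore gives
\[
|M-C|_2\le2|\Delta_J(M)|_2+2K_0|C-I|_{2k}^k.
\]
For $i\ne j$, either $|C_{ij}|\le2|M_{ij}|$ or $|C_{ij}|\le2|C_{ij}-M_{ij}|$. Since $|C_{ij}|\le K_0\delta$,
\[
C_{ij}^{2k}\le2^{2k}M_{ij}^{2k}+4(K_0\delta)^{2k-2}(C_{ij}-M_{ij})^2.
\]
Absorbing the last term, we find $|M-C|_2^2\le K\{|\Delta_J(M)|_2^2+|M-I|_{2k}^{2k}\}$. Combining this with (ii), \eqref{eq:score}, \eqref{eq:resM} and \eqref{eq:normM} gives
\[
\int_{\mathcal K}|\nabla\log(f_Q/f)|_2^2\,dQ\le Kn\varepsilon^2.
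\]
Let $m$ be the measure with density $f$, and let $m_{\mathcal K}$ and $Q_{\mathcal K}$ be the normalized restrictions to $\mathcal K$. This set is convex, and $Q(\mathcal K)\ge1/2$ by \eqref{eq:tail}. Thus (iii), (F2) and Pinsker's inequality imply
\begin{equation}\label{eq:local}
\TV(m_{\mathcal K},Q_{\mathcal K})\le K\varepsilon.
\end{equation}

\emph{Step 4: the mass outside $\mathcal K$.}
Let $\mathcal A=\{J:\|J\|\le\delta/10\}$. Since $\|J\|\le2\|\Omega-I\|$ and $\varepsilon\ge1/n$, \eqref{eq:tail} gives $Q(\mathcal A^c)\le K\varepsilon$. By \eqref{eq:local}, we have $m(\mathcal K\setminus\mathcal A)\le\eta\,m(\mathcal A)$, with $\eta=K\varepsilon\le1/2$ when $c$ is small.

For $j\ge0$, put $\mathcal B_j=\{J:2^j\delta\le\|J\|\le2^{j+1}\delta\}$ and $s=2^{-j}/3$. Every element of $(1-s)\mathcal A+s\mathcal B_j$ has norm between $7\delta/30$ and $23\delta/30$, and so belongs to $\mathcal K\setminus\mathcal A$. By (F1),
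\[
m(\mathcal A)^{1-s}m(\mathcal B_j)^s\le\eta\,m(\mathcal A).
\]
Hence $m(\mathcal K^c)\le m(\mathcal A)\sum_{j\ge0}\eta^{3\cdot2^j}\le\eta\,m(\mathcal A)$. Thus $f$ is integrable, and both normalized distributions give mass at most $K\varepsilon$ to $\mathcal K^c$. Together with \eqref{eq:local}, this proves the proposition.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bal}}

Use the symmetric case of \eqref{eq:ising} with $q=p+1$ and $b=1$. The law $P_{0,J}$ is invariant under $x\mapsto-x$, so $\pr_\theta(w)=2P_{0,J}(x)$ for the sign-coded vector $x$. The change from $\theta$ to $J$ is linear. The posterior density is therefore proportional to the log-concave function
\[
f(J)=\exp\Big[n\Big\{\sum_{i<j}S_{ij}J_{ij}-\Lambda(0,J)\Big\}\Big].
\]
Apply Proposition~\ref{prop:compare} with $k=3$ and $C=C_J$. Condition (i) follows from Lemma~\ref{lem:moments}(a) and \eqref{eq:key}. Condition (ii) holds because $\nabla\log f=n(S-C_J)$. Condition (iii) is Lemma~\ref{lem:moments}(d) with $Ex=0$. \qed

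\subsection{Proof of Theorem \ref{thm:gen}}

Now take $q=p$, $x_i=(w_i-\bar w_i)/\sigma_i$ and $b=\rho^{-1/2}$. A linear change of parameters turns \eqref{eq:corner} into \eqref{eq:ising}, with $J_{ij}=\sigma_i\sigma_j\theta_{ij}$. Under $\beta/n$, the vector $x$ has mean zero and covariance $R$. So $\Pi^{\rm int}$ has density proportional to
\[
f(J)=\exp\Big(n\sum_{i<j}R_{ij}J_{ij}\Big)\int e^{-n\Lambda(h,J)}\,dh.
\]
This function is finite and smooth, and it is log-concave by (F1). Moreover,
\[
\|R-I\|^2\le|R-I|_2^2\le p\,|R-I|_4^2\le\varepsilon_2^2.
\]
It remains to verify the conditions of Proposition~\ref{prop:compare} with $k=2$, $C=C_J$, and $R$ in place of $S$. Condition (i) holds as before. Since $\varepsilon_2\le c$, we may assume that $n\ge p^2$ and that $n$ exceeds a constant depending on $b$.

Fix $J$ of sufficiently small norm. Let $\langle\cdot\rangle$ denote averaging over $h$ with density proportional to $e^{-n\Lambda(h,J)}$, and put $m(h)=E_{h,J}x=\nabla_h\Lambda$. Integration by parts gives $\langle m_iF\rangle=n^{-1}\langle\partial_iF\rangle$. Taking $F=1$, $F=m_i$ and $F=|m|_2^2m_i$, and using Lemma~\ref{lem:moments}(a), we obtain
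\begin{equation}\label{eq:means}
\langle m\rangle=0,\qquad\langle m_i^2\rangle\le b^2/n,\qquad\langle|m|_2^4\rangle\le Kp^2/n^2.
\end{equation}

For (iii), let subscripts on $\Lambda$ denote derivatives in $h$ and in the direction $A\in\Sym_p$. Applying (F2) to the distribution of $h$ gives
\begin{align*}
-\partial_A^2\log f
&=n\langle\Lambda_{AA}\rangle-n^2\big(\langle\Lambda_A^2\rangle-\langle\Lambda_A\rangle^2\big)\\
&\ge n\langle\Lambda_{AA}-\Lambda_{Ah}\Lambda_{hh}^{-1}\Lambda_{hA}\rangle
=n\Big\langle\min_a\var_{h,J}(x^\T Ax/2+a^\T x)\Big\rangle.
\end{align*}
By Lemma~\ref{lem:moments}(d) and \eqref{eq:means}, this is at least $n(3/4-2b^2/\sqrt n)\sum_{i<j}A_{ij}^2$. Condition (iii) follows.

For (ii), let $T(h)=(E_{h,J}xx^\T)^\circ$, so that $\nabla\log f=n(R^\circ-\langle T\rangle)$. We must show that $|\langle T\rangle-C^\circ|_2\le Kp/n$. Put $e=h-h_J$. By Lemma~\ref{lem:moments}(b) and Taylor's theorem,
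\[
\Big\|\frac{dP_{h,J}}{dP_{h_J,J}}-1-e^\T x\Big\|_{L^2(P_{h_J,J})}\le K|e|_2^2\qquad(|e|_2\le1).
\]
Under $P_{h_J,J}$, Lemma~\ref{lem:moments} gives $\var(a^\T x)\le K|a|_2^2$ and $\var(x^\T Ax)\le K|A|_2^2$. Testing the preceding display against these functions, after centring them, shows that for $|e|_2\le1$,
\[
|m-Ce|_2\le K|e|_2^2,\qquad |T(h)-C^\circ-Le|_2\le K|e|_2^2,
\]
where $L$ is a linear map with $|Le|_2\le K|e|_2$.

Since $C\succeq I/2$, there is $c_0\in(0,1]$, depending only on $b$, such that $e^\T m\ge|e|_2^2/4$ for $|e|_2\le c_0$. Convexity of $\Lambda$ along rays then gives $|m|_2\ge\min(|e|_2,c_0)/4$ for every $h$. Consequently, if $|m|_2<c_0/4$,
\[
|T(h)-C^\circ-LC^{-1}m|_2\le K|m|_2^2.
\]
If $|m|_2\ge c_0/4$, Lemma~\ref{lem:moments}(a) bounds the same quantity by $K(\sqrt p+|m|_2^2)\le K\sqrt p\,|m|_2^4$. Averaging and using \eqref{eq:means},
\[
|\langle T\rangle-C^\circ|_2\le K(p/n+p^{5/2}/n^2)\le Kp/n.
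\]
This proves (ii) and the theorem. \qed

\subsection{Proof of Corollary \ref{cor:random}}

With the stated convention, the conditions $\varepsilon_3\le c$ and $\varepsilon_2\le c$ can be dropped from the total variation bounds by enlarging $K$.

For (a), let $\hat S$ be the sample second-moment matrix. Then $S-I=(N/n)(\hat S-I)$ and $N\le n\le2N$. By sign symmetry, $xx^\T$ has the same law as under $P_{0,J_0}$. Lemma~\ref{lem:moments} shows that $P_{0,J_0}$ is sub-Gaussian with an absolute constant, and that $\|S_0-I\|\le4\|J_0\|$.

We may assume that $N/p$ exceeds a large constant, since otherwise the claim is trivial. The sub-Gaussian covariance bound \citep[Theorem 4.6.1]{Ver} states that $\|\hat S-S_0\|\le K\max(\eta,\eta^2)$, with $\eta=(\sqrt{p+1}+t)/\sqrt N$, except with probability $2e^{-t^2}$. Hence the operator-norm condition of Theorem~\ref{thm:bal} fails with probability at most $2e^{-c_1N}\le K/N$. Each entry of $\hat S$ is an average of bounded variables, so $E|\hat S-S_0|_6^6\le Kp^2N^{-3}$. Thus $E\varepsilon_3\le K(p/N+\sqrt N|S_0-I|_6^3)$, which proves (a).

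For (b), each first or second moment of $\beta/n$ differs from its population value by at most $KN^{-1/2}$ in $L^4$. By Chebyshev's inequality, all the $\bar w_i$ lie in $[\rho/2,1-\rho/2]$ except with probability $Kp/N$. On this event, $R_{ij}$ is a Lipschitz function of three such moments. The expectation of $|R-R_0|_4^4$ on the event is therefore at most $Kp^2/N^2$. Apply Theorem~\ref{thm:gen} with $\rho/2$. \qed

\subsection{Proof of Theorem \ref{thm:gauss}}

By the preceding results, it suffices to prove the assertion for $Q=\W(n,S)$, where $S$ is $q\times q$ with unit diagonal, $\|S-I\|\le1/20$, $q\to\infty$ and $q/n\to0$.

If $\nu/q^3\to\infty$, a Wishart matrix with $\nu$ degrees of freedom and identity scale is within $o(1)$ in total variation of the Gaussian symmetric matrix with the same first two moments \citep{JL,BDER}. The law $Q$ is a linear image of that Wishart law, which proves the first assertion.

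Suppose now that $n/q^3\to0$. We adapt the cubic trace statistic of \citet{BDER} so that it tests against all Gaussians at once. Given independent copies $J_1,J_2,J_3$, put
\[
Z=J_2+J_3-2J_1,\qquad F=\tr(Z^3).
\]
Let $g\sim N(0,S^{-1})$. Under $Q^{\otimes3}$, additivity of third cumulants gives
\[
t:=EF=6\nu n^{-3}\sum_{i,j,l\ \mathrm{distinct}}\operatorname{cum}(g_ig_j,\,g_jg_l,\,g_lg_i).
\]
Each cumulant is a sum of eight products of three entries of $S^{-1}$. One product is $S^{ii}S^{jj}S^{ll}\ge1$. Each of the other seven contains an off-diagonal entry, and so is at most $(1/19)(20/19)^2$ in absolute value. Every cumulant thus exceeds $1/2$, and $t\ge q^3/n^2$ for large $q$.

Represent $J_l$ by a standard Gaussian matrix $G_l$, as in Step 1 of Proposition~\ref{prop:compare}. Differentiation gives $|\nabla_{G_l}F|_2^2\le Kn^{-2}q\|Z\|^4\|G_l\|^2$. The means of the $J_l$ cancel in $Z$, so (F4) yields $E\|Z\|^8\le K(q/n)^4$ and $E\|G_l\|^4\le Kn^2$. By (F2), $\var F\le Kq^3/n^3$. Hence, for fixed $\eta>0$,
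\[
Q^{\otimes3}(|F-t|>\eta t)\le\frac{Kn}{\eta^2q^3}\longrightarrow0.
\]

If instead the $J_l$ have any common Gaussian law $G$, then $Z$ is symmetric about zero. So $EF=0$ and $\|F-t\|_{L^2}\ge t$. By (F5), $G^{\otimes3}(|F-t|\le\eta t)\le K\eta^{1/3}$, uniformly in $G$. Letting $\eta\to0$ shows that $\inf_G\TV(Q^{\otimes3},G^{\otimes3})\to1$. Finally,
\[
\{1-\TV(Q,G)\}^3\le1-\TV(Q^{\otimes3},G^{\otimes3}),
\]
so $\inf_G\TV(Q,G)\to1$. \qed

\begin{thebibliography}{99}\small

\bibitem[Adhikari et al.(2021)]{ABSY}
Adhikari, A., Brennecke, C., von Soosten, P. \& Yau, H.-T. (2021). Dynamical approach to the TAP equations for the Sherrington--Kirkpatrick model. \emph{J. Stat. Phys.} \textbf{183}, 35.

\bibitem[Baldassi et al.(2014)]{Bal}
Baldassi, C., Zamparo, M., Feinauer, C., Procaccini, A., Zecchina, R., Weigt, M. \& Pagnani, A. (2014). Fast and accurate multivariate Gaussian modeling of protein families: predicting residue contacts and protein-interaction partners. \emph{PLoS ONE} \textbf{9}, e92721.

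\bibitem[Banerjee et al.(2008)]{BEA}
Banerjee, O., El Ghaoui, L. \& d'Aspremont, A. (2008). Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. \emph{J. Mach. Learn. Res.} \textbf{9}, 485--516.

\bibitem[Bauerschmidt \& Bodineau(2019)]{BB}
Bauerschmidt, R. \& Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.} \textbf{276}, 2582--2588.

\bibitem[Bobkov \& Ledoux(2000)]{BoL}
Bobkov, S. G. \& Ledoux, M. (2000). From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.} \textbf{10}, 1028--1052.

\bibitem[Brascamp \& Lieb(1976)]{BL}
Brascamp, H. J. \& Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} \textbf{22}, 366--389.

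\bibitem[Bubeck et al.(2016)]{BDER}
Bubeck, S., Ding, J., Eldan, R. \& R\'acz, M. Z. (2016). Testing for high-dimensional geometry in random graphs. \emph{Random Structures Algorithms} \textbf{49}, 503--532.

\bibitem[Carbery \& Wright(2001)]{CW}
Carbery, A. \& Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} \textbf{8}, 233--248.

\bibitem[Davidson \& Szarek(2001)]{DS}
Davidson, K. R. \& Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 317--366. North-Holland.

\bibitem[Dehaene(2019)]{Deh}
Dehaene, G. P. (2019). A deterministic and computable Bernstein--von Mises theorem. arXiv:1904.02505.

\bibitem[Diaconis \& Ylvisaker(1979)]{DY}
Diaconis, P. \& Ylvisaker, D. (1979). Conjugate priors for exponential families. \emph{Ann. Statist.} \textbf{7}, 269--281.

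\bibitem[El Alaoui \& Gaitonde(2024)]{EG}
El Alaoui, A. \& Gaitonde, J. (2024). Bounds on the covariance matrix of the Sherrington--Kirkpatrick model. \emph{Electron. Commun. Probab.} \textbf{29}.

\bibitem[Fan et al.(2022)]{FLS}
Fan, Z., Li, Y. \& Sen, S. (2022). TAP equations for orthogonally invariant spin glasses at high temperature. arXiv:2202.09325.

\bibitem[Ghosal(2000)]{Ghosal}
Ghosal, S. (2000). Asymptotic normality of posterior distributions for exponential families when the number of parameters tends to infinity. \emph{J. Multivariate Anal.} \textbf{74}, 49--68.

\bibitem[Helffer \& Sj\"ostrand(1994)]{HS}
Helffer, B. \& Sj\"ostrand, J. (1994). On the correlation for Kac-like models in the convex case. \emph{J. Stat. Phys.} \textbf{74}, 349--409.

\bibitem[Jiang \& Li(2015)]{JL}
Jiang, T. \& Li, D. (2015). Approximation of rectangular beta-Laguerre ensembles and large deviations. \emph{J. Theoret. Probab.} \textbf{28}, 804--847.

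\bibitem[Johndrow \& Bhattacharya(2015)]{JB}
Johndrow, J. E. \& Bhattacharya, A. (2015). Optimal Gaussian approximations to the posterior for log-linear models with Diaconis--Ylvisaker priors. arXiv:1511.00764.

\bibitem[Kappen \& Rodr\'iguez(1998)]{KRo}
Kappen, H. J. \& Rodr\'iguez, F. B. (1998). Efficient learning in Boltzmann machines using linear response theory. \emph{Neural Comput.} \textbf{10}, 1137--1156.

\bibitem[Kasprzak et al.(2022)]{KGB}
Kasprzak, M. J., Giordano, R. \& Broderick, T. (2022). How good is your Laplace approximation of the Bayesian posterior? Finite-sample computable error bounds for a variety of useful divergences. arXiv:2209.14992.

\bibitem[Katsevich(2023)]{Kat}
Katsevich, A. (2023). Improved dimension dependence in the Bernstein--von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899.

\bibitem[Katsevich \& Rigollet(2023)]{KR}
Katsevich, A. \& Rigollet, P. (2023). On the approximation accuracy of Gaussian variational inference. arXiv:2301.02168.

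\bibitem[Massam et al.(2009)]{MLD}
Massam, H., Liu, J. \& Dobra, A. (2009). A conjugate prior for discrete hierarchical log-linear models. \emph{Ann. Statist.} \textbf{37}, 3431--3467.

\bibitem[Murray et al.(2006)]{MGM}
Murray, I., Ghahramani, Z. \& MacKay, D. J. C. (2006). MCMC for doubly-intractable distributions. In \emph{Proc. 22nd Conference on Uncertainty in Artificial Intelligence}, 359--366.

\bibitem[Opper \& Winther(2001)]{OW}
Opper, M. \& Winther, O. (2001). Adaptive and self-averaging Thouless--Anderson--Palmer mean-field theory for probabilistic modeling. \emph{Phys. Rev. E} \textbf{64}, 056131.

\bibitem[Pisier(1986)]{Pis}
Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. \textbf{1206}, 167--241. Springer.

\bibitem[Sessak \& Monasson(2009)]{SM}
Sessak, V. \& Monasson, R. (2009). Small-correlation expansions for the inverse Ising problem. \emph{J. Phys. A} \textbf{42}, 055001.

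\bibitem[Vershynin(2018)]{Ver}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\end{thebibliography}
\end{document}
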